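\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\allowdisplaybreaks

\begin{document}

\title{How Many Ising Components Does a Sparse Loglinear Model Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of components that a mixture of Ising models needs to approximate a binary loglinear model with higher-order interactions. The graphs and parameters of the components are unrestricted. Suppose that the loglinear model has bounded total strength at each variable, and that its higher-order terms have bounded degree. We prove that the least information the latent class must carry is, up to constant factors, the $\ell_1$ norm of the higher-order coefficients. At a fixed total variation error, the number of components is at most exponential in this norm and at least exponential in a trimmed version of it. Under Dobrushin's condition, the upper bound also holds with trimming. Assuming only bounded strength, we further prove an exponential separation between consecutive interaction orders. We also give a spectral lower bound that holds for every binary table.
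\end{abstract}

\section{Introduction}

A contingency table that is fitted poorly by pairwise interactions admits two standard explanations. Three or more variables may interact, as in a general loglinear model, or the population may consist of several subpopulations. \citet{miao2023} pursued the second explanation by introducing finite mixtures of Ising models, and proposed higher-order terms as a further extension. With enough components, an Ising mixture approximates every binary table. Whether heterogeneity can take the place of higher-order interactions is therefore a question about the number of components.

This question has a substantial literature when the variables are independent within each component. \citet{johndrow2017} bound the number of latent classes needed to represent a sparse loglinear model. \citet{eldan2018} and \citet{austin2020} give conditions for approximate decompositions into product distributions. Lower bounds come from matrix ranks and from the common information of \citet{wyner1975}.

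Much less is known when the components have interactions. \citet{montufar2013} asks how many members of one exponential family are needed to represent another, and studies exact representation through support sets. Dimensions of such mixtures are computed by \citet{montufarmorton2017} and \citet{alexandr2024}. A related problem is to replace higher-order terms by hidden binary variables with pairwise couplings. One hidden variable per term suffices \citep{younes1996}, and fewer suffice for dense models \citep{montufarrauh2017}. For the analogous problem in optimization, \citet{anthony2016} obtain lower bounds by dimension counting, and for the parity function when the hidden variables do not interact.

These methods do not give lower bounds for approximating a given sparse model by Ising mixtures. Dimension counting is uninformative, since one Ising model already has about $d^2/2$ parameters on $d$ variables. Matrix ranks are uninformative, since one Ising model can have full rank. The bounds for independent components also use the fact that a marginal of a product distribution is a product distribution. In contrast, a three-variable marginal of an Ising model can be arbitrary, because the other variables act as hidden units. Moreover, couplings of unbounded size can impose exact constraints that involve all the variables.

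Our contributions are the following. After fixing notation in Section~\ref{sec:notation}, we show in Section~\ref{sec:main} that the cost of removing the higher-order terms is governed by their $\ell_1$ norm. This result concerns loglinear models of bounded strength whose higher-order terms have bounded degree, and it assumes nothing about the components. Its main ingredient is a hypercontractive inequality for three-way statistics that holds for every Ising model. In Section~\ref{sec:beyond}, we give lower bounds for dense models, for tables with structural zeros, and for components of any fixed interaction order. Section~\ref{sec:discussion} discusses the results, and Section~\ref{sec:proofs} contains the proofs.

\section{Loglinear models and Ising mixtures}
\label{sec:notation}

\subsection{Notation}

Let $X$ take values in $\{-1,1\}^d$. For $U\subseteq[d]=\{1,\ldots,d\}$, write $x_U=(x_v:v\in U)$ and $x^U=\prod_{v\in U}x_v$. Every positive distribution $p$ has a unique expansion
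\[
\log p(x)=\sum_{U\subseteq[d]}\theta_Ux^U .
\]
We call $|U|$ the order of the term $\theta_Ux^U$. The higher-order coefficients form the vector
\[
\vartheta=(\theta_U:|U|\ge3).
\]
Let $\cE_r$ be the closure of the set of positive distributions with no terms of order greater than $r$. We call the members of $\cE_2$ Ising models. Thus infinite parameters are allowed, and some variables may be held fixed. An Ising mixture with $K$ components is a distribution
\[
m=\sum_{k=1}^Kw_kq_k,\qquad q_k\in\cE_2,\quad w_k\ge0,\quad\sum_kw_k=1 .
\]

The uniform distribution is denoted by $u$. We write $\TV$ for total variation distance, $\KL$ for Kullback--Leibler divergence, and $\BC(p,q)=\sum_x\sqrt{p(x)q(x)}$ for the Bhattacharyya coefficient. For any mixture $m$ of $K$ distributions $q_k$,
\begin{equation}
1-\TV(p,m)\le\BC(p,m)\le\sum_k\sqrt{w_k}\,\BC(p,q_k)\le\sqrt K\max_k\BC(p,q_k).
\label{eq:union}
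\end{equation}
By Jensen's inequality, both $\KL(p\|q)$ and $\KL(q\|p)$ are at least $-2\log\BC(p,q)$.

\subsection{The size of a mixture representation}

\begin{definition}
For $0<\varepsilon<1$, let $K_\varepsilon(p)$ be the smallest number of components of an Ising mixture $m$ with $\TV(p,m)\le\varepsilon$.
\end{definition}

\begin{definition}
Let $\cI(p)$ be the infimum of the mutual information $I(X;W)$ over finitely valued $W$ such that $X\sim p$ and every conditional distribution of $X$ given $W$ is an Ising model.
\end{definition}

The second definition is that of \citet{wyner1975}, with conditional independence replaced by pairwise interactions. An approximation may ignore some weak terms, so we also need the trimmed norm
\[
\|\vartheta\|_{1,t}=\min\{\|\vartheta-\eta\|_1:\|\eta\|_2\le t\}.
\]
If $\vartheta$ has $s$ nonzero entries, then $\|\vartheta\|_1-t\sqrt s\le\|\vartheta\|_{1,t}\le\|\vartheta\|_1$.

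\section{The number of components for sparse loglinear models}
\label{sec:main}

\subsection{Examples and main results}

We make two assumptions on $p$. The first keeps the conditional probabilities of each variable away from $0$ and $1$.

\begin{assumption}
\label{as:strength}
For every variable $v$, $\sum_{U\ni v}|\theta_U|\le L$.
\end{assumption}

The second concerns only the higher-order terms, so the pairwise graph may be complete.

\begin{assumption}
\label{as:degree}
Every variable shares a nonzero term of order at least three with at most $\Delta$ other variables.
\end{assumption}

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{as:strength} and~\ref{as:degree}, there are constants $c,C>0$, depending only on $L$ and $\Delta$, with the following properties.
\begin{enumerate}
\item[(a)] $c\|\vartheta\|_1\le\cI(p)\le C\|\vartheta\|_1$.
\item[(b)] For $0<\varepsilon<1$ and $a=\log\{6/(1-\varepsilon)\}$,
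\[
c\|\vartheta\|_{1,C\sqrt a}-a\le\log K_\varepsilon(p)\le C\|\vartheta\|_1+2\log(1/\varepsilon).
\]
\item[(c)] If, in addition, Dobrushin's condition holds in the form $\max_v\sum_{U\ni v}(|U|-1)|\theta_U|\le1/2$, then
\[
\log K_\varepsilon(p)\le C\|\vartheta\|_{1,c\varepsilon}+2\log(2/\varepsilon).
\]
\item[(d)] Every Ising model $q$ satisfies $\BC(p,q)\le\exp(-c\|\vartheta\|_2^2)$.
\end{enumerate}
\end{theorem}

Suppose, for instance, that there are $s$ higher-order terms of common magnitude $\tau$. For fixed $\varepsilon$, part (b) shows that $\log K_\varepsilon(p)$ is of order $\tau s$ as soon as $\tau\sqrt s$ exceeds a constant. Part (d) and \eqref{eq:union} show that, for fixed $\tau$ and $\log K=o(s)$, every Ising mixture is at distance $1-e^{-\Omega(s)}$ from $p$.

A pairwise model with $h$ hidden binary variables, also called a Boltzmann machine, has a visible marginal that is a mixture of $2^h$ Ising models. Part (d) and \eqref{eq:union} therefore have the following consequence.

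\begin{corollary}
Under Assumptions~\ref{as:strength} and~\ref{as:degree}, suppose that $\vartheta$ has $s$ nonzero entries, each of magnitude at least $\tau$. A Boltzmann machine with arbitrary connections and weights whose visible marginal is within total variation distance $\varepsilon$ of $p$ has at least $c\tau^2s-2\log_2\{1/(1-\varepsilon)\}$ hidden variables.
\end{corollary}

The construction of \citet{younes1996} uses at most $2^{\Delta+1}s$ hidden variables. For fixed $L$, $\Delta$ and $\tau$, it is thus optimal up to a constant factor for every such model.

Neither assumption can be omitted from Theorem~\ref{thm:main}.

\begin{example}[Assumption~\ref{as:strength} violated]
Put coefficient $1$ on $s$ disjoint triples and let all main effects tend to infinity. Then $\|\vartheta\|_1=s$, but $p$ tends to a point mass and $\cI(p)\to0$.
\end{example}

\begin{example}[Assumption~\ref{as:degree} violated]
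Let $p(x)\propto\exp(d^{-2}\sum_{|U|=3}x^U)$. Assumption~\ref{as:strength} holds and $\|\vartheta\|_1\sim d/6$. Given $\sum_vX_v=j$, the distribution is uniform, and is the limit of Ising models proportional to $\exp\{-M(\sum_vx_v-j)^2\}$ as $M\to\infty$. Hence $\cI(p)\le\log(d+1)$.
\end{example}

\subsection{An inequality for arbitrary Ising models}

The lower bounds in (a) and (b) cannot be obtained from \eqref{eq:union}. If the only terms of $p$ lie on disjoint triples, then $\BC(p,u)\ge\exp(-\|\vartheta\|_2^2/4)$, so \eqref{eq:union} can give only $\tau^2s$ in place of $\tau s$. We need to show that an Ising model pays a cost that is linear, not quadratic, in its three-way correlations.

We start from duplicated variables, a classical device for correlation inequalities \citep{lebowitz1974,percus1975}. Let $x^{\oplus S}$ be $x$ with the signs in $S\subseteq[d]$ reversed.

\begin{lemma}
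\label{lem:factor}
If $q$ is a positive Ising model, then for every $S$ the product $q(x)q(x^{\oplus S})$ is a function of $x_S$ times a function of $x_{S^c}$.
\end{lemma}

Two independent draws from $q$ can thus be split into independent halves in two ways. One split is between the draws. The other, given the set where they disagree, is between that set and its complement. Using both gives the next result.

\begin{proposition}
\label{prop:hyper}
Let $q$ be any Ising model and let $B_1,\ldots,B_n$ be disjoint triples of variables. If $0<\rho\le1$ and $\max_i|t_i|\le\rho/14$, then
\begin{equation}
E_u\Big[(q/u)^{1/(1+\rho)}\exp\Big(\sum_it_iX^{B_i}\Big)\Big]\le\exp(49\|t\|_2^2).
\label{eq:hyper}
\end{equation}
Consequently,
\begin{equation}
\sum_{i=1}^n|E_qX^{B_i}|\le14\,\KL(q\|u).
\label{eq:linear}
\end{equation}
\end{proposition}

For a general distribution, the left side of \eqref{eq:linear} can be of order $\{n\,\KL(q\|u)\}^{1/2}$. For Ising models the dependence on $n$ disappears, at every temperature and on every graph.

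\section{Dense models, structural zeros and higher orders}
\label{sec:beyond}

\subsection{A lower bound for every table}

For any distribution $p$ and $S\subseteq[d]$, let $A_S(p)$ be the matrix with rows indexed by $x_S$, columns indexed by $x_{S^c}$, and entries $\{p(x)p(x^{\oplus S})\}^{1/2}$. Define
\[
R(p)=\sum_{S\subseteq[d]}\|A_S(p)\|_{\op}^2 .
\]
The squared Frobenius norms of these matrices sum to one, so $R(p)\le1$.

\begin{proposition}
\label{prop:spectral}
For every distribution $p$ and every Ising model $q$, $\BC(p,q)^4\le R(p)$. Hence $K_\varepsilon(p)\ge(1-\varepsilon)^2R(p)^{-1/2}$.
\end{proposition}

\begin{example}[Independent triples]
\label{ex:triples}
Let $d=3n$ and $p(x)=\prod_i(1+b_ix^{B_i})/8$, with disjoint triples $B_i$ and $|b_i|\le1$. Then
\[
R(p)=\prod_{i=1}^n(1-3b_i^2/8).
\]
In particular, the uniform distribution on the solutions of $x^{B_1}=\cdots=x^{B_n}=1$ needs at least $(1-\varepsilon)^2(8/5)^{n/2}$ components.
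\end{example}

\begin{example}[A normal prior on all three-way terms]
\label{ex:dense}
Let the coefficients of order three be independent $N(0,\beta^2/d^2)$ variables, with no other nonconstant terms. For every sufficiently small fixed $\beta>0$, we have $R(p)\le\exp(-\beta^2d/20)$ with probability tending to one as $d\to\infty$. Exponentially many components are needed, although neither assumption of Section~\ref{sec:main} holds uniformly in $d$.
\end{example}

\subsection{Components with higher-order interactions}

Lemma~\ref{lem:factor} is special to pairwise models. A different argument, based on the characteristic function of the log-likelihood ratio, separates any two consecutive orders. It does not require sparsity.

\begin{theorem}
\label{thm:orders}
Let $r\ge3$, and let $p\in\cE_r$ be positive and satisfy Assumption~\ref{as:strength}. There is $c>0$, depending only on $L$ and $r$, such that every mixture $m$ of $K$ members of $\cE_{r-1}$ satisfies
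\[
\TV(p,m)\ge1-\sqrt K\exp\Big(-c\sum_{|U|=r}\theta_U^2\Big).
\]
\end{theorem}

Suppose that $p$ has $s$ terms of order $r$, with magnitudes bounded away from zero. Then $e^{\Omega(s)}$ components are necessary at any fixed error below one. Conditioning on one variable from each of these terms gives an exact representation with at most $2^s$ components, so the exponent has the right order.

\section{Discussion}
\label{sec:discussion}

A small Ising mixture and a sparse loglinear model with many appreciable higher-order terms cannot describe nearly the same table. Under the assumptions of Theorem~\ref{thm:main}, every $K$-component mixture has
\[
\KL(p\|m)\ge2c\|\vartheta\|_2^2-\log K .
\]
This loss in expected log-likelihood per observation applies to every posterior draw, whatever the prior and the sample size. It also applies to submodels, such as the mixtures with common main effects fitted by \citet{miao2023}. The higher-order extension that they suggest therefore enlarges the model in a way that a moderate increase in $K$ cannot.

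The constants in Theorems~\ref{thm:main} and~\ref{thm:orders} are not optimized, and these results are intended for tables with many variables. Proposition~\ref{prop:spectral} has no unspecified constants. We have not determined whether the $\ell_1$ norm remains the correct exponent for components of order three or more. For these, Theorem~\ref{thm:orders} gives only the squared $\ell_2$ norm. The correct exponent for general dense three-way models is also left open.

\section{Appendix}
\label{sec:proofs}

We first prove the results on Ising models that are needed for Theorem~\ref{thm:main}. The constants $c$ and $C$ may change from line to line.

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
In $\log q(x)+\log q(x^{\oplus S})$, the terms with $|U\cap S|=1$ cancel. Every other set $U$ of size at most two lies in $S$ or in $S^c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hyper}]
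We begin with a bilinear bound. Let $Y$ and $Y'$ be independent and uniform on two cubes. Let $\xi_1,\ldots,\xi_n$ be monomials in $Y$ on disjoint nonempty sets, and let $\xi_1',\ldots,\xi_n'$ be such monomials in $Y'$. If $g(Y)$ and $g'(Y')$ are nonnegative with mean one and $|z_i|\le\rho$, then
\begin{equation}
E\Big[(gg')^{1/(1+\rho)}\exp\Big(\sum_iz_i\xi_i\xi_i'\Big)\Big]\le\exp(\|z\|_2^2/2).
\label{eq:bilinear}
\end{equation}
To see this, put $F=E(g^{1/(1+\rho)}\mid\xi)$ and define $F'$ similarly. The vectors $\xi,\xi'$ are uniform on $\{-1,1\}^n$, and $F,F'$ have $L^{1+\rho}$ norm at most one. In terms of Fourier coefficients, the left side of \eqref{eq:bilinear} is
\[
\Big(\prod_i\cosh z_i\Big)\sum_{A\subseteq[n]}\widehat F(A)\widehat{F'}(A)\prod_{i\in A}\tanh z_i .
\]
The hypercontractive inequality of \citet{bonami1970} states that $\sum_A\rho^{|A|}\widehat F(A)^2\le\|F\|_{1+\rho}^2$. By Cauchy--Schwarz the sum above is at most one, which proves \eqref{eq:bilinear}.

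By continuity, we may assume that $f=q/u$ is positive. Let $X,Y$ be independent and uniform on $\{-1,1\}^d$, and put $S=\{v:X_v\ne Y_v\}$. For a triple $B=\{1,2,3\}$,
\[
8\cdot\mathbf 1\{S\cap B=\{1,2\}\}=(1-X_1Y_1)(1-X_2Y_2)(1+X_3Y_3).
\]
Multiplying by $X^B$ and expanding gives
\[
X^B+Y^B=8\cdot\mathbf 1\{S\cap B=\{1,2\}\}\,(X_1X_2)X_3-\sum_{\emptyset\ne V\subsetneq B}(-1)^{|V\cap\{1,2\}|}X^{B\setminus V}Y^V .
\]
Label each $B_i$ in this way, multiply by $t_i$, and sum. With $T(x)=\sum_it_ix^{B_i}$, we obtain
\[
T(X)+T(Y)=8G_0+G_1+\cdots+G_6 .
\]
Here $G_0$ collects the indicator terms, and $G_1,\ldots,G_6$ correspond to the six sets $V$. By convexity,
\begin{equation}
e^{T(X)+T(Y)}\le\frac8{14}e^{14G_0}+\frac1{14}\sum_{j=1}^6e^{14G_j}.
\label{eq:convex}
\end{equation}

For $j\ge1$, applying \eqref{eq:bilinear} to the pair $(X,Y)$ gives
\begin{equation}
E\big[\{f(X)f(Y)\}^{1/(1+\rho)}e^{14G_j}\big]\le\exp(98\|t\|_2^2).
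\label{eq:each}
\end{equation}
For $j=0$, condition on $S$, which is independent of $X$. By Lemma~\ref{lem:factor},
\[
f(X)f(Y)=c_S\,g(X_S)\,g'(X_{S^c}),
\]
where $g,g'$ have mean one and $c_S=E\{f(X)f(Y)\mid S\}$. Every term of $G_0$ is $t_i$ times a monomial in $X_S$ times a monomial in $X_{S^c}$. Applying \eqref{eq:bilinear} to $(X_S,X_{S^c})$ bounds the conditional expectation by $c_S^{1/(1+\rho)}\exp(98\|t\|_2^2)$. Since $Ec_S=1$, Jensen's inequality gives \eqref{eq:each} for $j=0$ too. Together, \eqref{eq:convex} and \eqref{eq:each} give the square of \eqref{eq:hyper}.

Finally, write the left side of \eqref{eq:hyper} as an expectation under $q$. Jensen's inequality gives
\[
E_qT\le\frac{\rho}{1+\rho}\KL(q\|u)+49\|t\|_2^2 .
\]
Take $t_i=(\rho/14)\operatorname{sign}(E_qX^{B_i})$, divide by $\rho$, and let $\rho\to0$ to obtain \eqref{eq:linear}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spectral}]
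We may assume that $q$ is positive. Each $A_S(q)$ has rank one by Lemma~\ref{lem:factor}. Therefore
\[
\BC(p,q)^2=\sum_S\langle A_S(p),A_S(q)\rangle\le\sum_S\|A_S(p)\|_{\op}\|A_S(q)\|_F\le R(p)^{1/2},
\]
where we used $\sum_S\|A_S(q)\|_F^2=1$. The second claim follows from \eqref{eq:union}.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:triples}]
For independent blocks, $A_S$ is a Kronecker product, so $R$ is multiplicative. Consider one triple. For $S=\emptyset$ the squared norm is $(1+b^2)/8$. For each of the four sets of odd size, all entries equal $\sqrt{1-b^2}/8$, and the squared norm is $(1-b^2)/8$. For each of the three sets of size two, the squared singular values are $1/8$ and $b^2/8$, so the squared norm is $1/8$. The total is $1-3b^2/8$.
\end{proof}

The next two lemmas reduce a sparse model to independent triples. The first adapts the thinning argument of \citet{liggett1997}. The second uses auxiliary variables of the kind introduced by \citet{edwards1988}.

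\begin{lemma}
\label{lem:free}
Consider finitely many factors, each involving at most $r$ of the indices $1,\ldots,n$. Independently, each factor $e$ is closed with probability at least $\exp(-\beta_e)$, and open otherwise. Suppose that for every $i$ the sum of $\beta_e$ over the factors involving $i$ is at most $\beta$. Call $i$ free if all these factors are closed. Then the set of free indices can be coupled to contain a set that includes each index independently with probability $\frac12\exp(-2^r\beta)$.
\end{lemma}

\begin{proof}
Mark each free index independently with probability $1/2$. Condition on which of $1,\ldots,i-1$ are marked, and on the states of all factors except $e$. Opening $e$ multiplies the likelihood of the observed marks by at most $2^r$. Thus $e$ is closed with conditional probability at least
\[
\big[1+2^r\{\exp(\beta_e)-1\}\big]^{-1}\ge\exp(-2^r\beta_e).
\]
Multiplying over the factors involving $i$ shows that, given the earlier marks, $i$ is marked with probability at least $\frac12\exp(-2^r\beta)$. Thinning the marks further, one index at a time, makes each conditional probability equal to this value.
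\end{proof}

\begin{lemma}
\label{lem:reduce}
Under Assumptions~\ref{as:strength} and~\ref{as:degree}, the nonzero higher-order terms can be divided into at most $C$ classes. For each class $U_1,\ldots,U_n$, there are disjoint triples $B_i$, numbers $b_i\in(-1,1)$ with $|b_i|\ge c|\theta_{U_i}|$, and a Markov kernel that produces an observation $Z$ from $X$. The observation specifies a set $J\subseteq[n]$ and all variables outside $\bigcup_{i\in J}B_i$, and it has the following properties.
\begin{enumerate}
\item[(i)] If $X\sim p$, the remaining variables have distribution $\prod_{i\in J}(1+b_ix^{B_i})/8$ given $Z$.
\item[(ii)] If $X$ follows an Ising model, so do the remaining variables given $Z$.
\item[(iii)] If $X\sim p$, then $E\exp(-\sum_{i\in J}h_i)\le\exp(-\kappa\sum_ih_i)$ for all $h\in[0,1]^n$. In particular, $P(i\in J)\ge\kappa$.
\end{enumerate}
The constants $c,C,\kappa>0$ depend only on $L$ and $\Delta$.
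\end{lemma}

\begin{proof}
Join two variables when they share a nonzero higher-order term. This graph has degree at most $\Delta$. Each such term has at most $\Delta+1$ variables, and each variable belongs to at most $2^\Delta$ such terms. Greedy coloring therefore gives a bounded number of classes within which the closed neighborhoods of the terms are disjoint.

Fix a class and choose triples $B_i\subseteq U_i$. Let $N_i$ be the set of neighbors of $B_i$ outside $B_i$. The sets $B_i\cup N_i$ are disjoint. The sum of the higher-order terms meeting $B_i$ depends only on $x_{B_i\cup N_i}$, and the coefficient of $x^{B_i}$ in this sum is $\sum_{U\supseteq B_i}\theta_Ux^{U\setminus B_i}$. The maximum modulus of a function on the cube is at least that of any Fourier coefficient. Hence, for some value $y_i$ of $x_{N_i}$, the sum equals
\[
\phi_ix^{B_i}+P_i(x_{B_i}),\qquad|\theta_{U_i}|\le|\phi_i|\le L,\quad\deg P_i\le2,\quad\|P_i\|_\infty\le3L .
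\]
Put $b_i=\tanh\phi_i$.

Take as factors the polynomials $P_i$ and the terms of $\log p$ of orders one and two. Given $X$, close each factor $\psi$ independently with probability $\exp\{-\psi(X)-\|\psi\|_\infty\}$. Put $i$ in $J$ if $X_{N_i}=y_i$, the factor $P_i$ is closed, and all terms of order at most two that meet $B_i$ are closed. Let $Z$ record the states of the factors and the variables outside $\bigcup_{i\in J}B_i$.

The variables in the sets $N_i$ are always recorded, and open factors depend only on recorded variables. As a function of the remaining variables, the likelihood of $Z$ is therefore proportional to $\exp\{-\sum_{\psi\text{ closed}}\psi(x)\}$. This exponent is quadratic, which proves (ii) for positive Ising models and then for their limits. Under $p$, it cancels every term in the remaining variables except $\sum_{i\in J}\phi_ix^{B_i}$. This proves (i).

For (iii), apply Lemma~\ref{lem:free} conditionally on $X$, with the triples as indices, $r=2$ and $\beta=12L$. The resulting Bernoulli set is independent of $X$, and $J$ contains each of its members $i$ with $X_{N_i}=y_i$. By Assumption~\ref{as:strength}, this event has probability at least $(1+e^{2L})^{-3\Delta}$ given the variables outside $N_i$. Conditioning successively gives, for some $\kappa>0$,
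\[
E\exp\Big(-\sum_{i\in J}h_i\Big)\le\prod_i\{1-2\kappa(1-e^{-h_i})\}\le\exp\Big(-\kappa\sum_ih_i\Big).
\]
The bound $P(i\in J)\ge\kappa$ follows by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the first three steps we fix a class from Lemma~\ref{lem:reduce}. For a distribution $q$ of $X$, we write $q(z)$ and $q(x\mid z)$ for the induced distribution of $Z$ and the conditional distribution of $X$. In conditional statements, $u$ is uniform on the remaining variables.

\emph{Step 1: part (d).} Since the same kernel is applied to $p$ and $q$,
\[
\BC(p,q)=\sum_z\sqrt{p(z)q(z)}\,\BC\{p(\cdot\mid z),q(\cdot\mid z)\}.
\]
Use Cauchy--Schwarz, Proposition~\ref{prop:spectral}, Example~\ref{ex:triples} and Lemma~\ref{lem:reduce}. For every Ising model $q$,
\begin{equation}
\BC(p,q)\le\Big\{E_p\prod_{i\in J}(1-3b_i^2/8)^{1/2}\Big\}^{1/2}\le\exp(-3\kappa\|b\|_2^2/32).
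\label{eq:affinity}
\end{equation}
Some class has $\|b\|_2^2\ge c\|\vartheta\|_2^2$, which proves (d).

\emph{Step 2: the lower bound in (a).} Let $X\sim p$ have Ising conditional distributions $q_W$ given $W$, and generate $Z$ from $X$. By \eqref{eq:affinity},
\[
I(X;W)=E\,\KL(q_W\|p)\ge c\|b\|_2^2 .
\]
Apply \eqref{eq:linear} to $q_W(\cdot\mid Z)$ and average. Since $E(X^{B_i}\mid Z)=b_i$ for $i\in J$,
\[
\kappa\|b\|_1\le E\sum_{i\in J}|b_i|\le14\,E\,\KL\{q_W(\cdot\mid Z)\|u\}=14\big[I(X;W\mid Z)+E\,\KL\{p(\cdot\mid Z)\|u\}\big].
\]
The last divergence is at most $\sum_i\log(1+b_i^2)\le\|b\|_2^2$. Also $I(X;W\mid Z)\le I(X;W)$, because $W$ and $Z$ are independent given $X$. Hence $\|b\|_1\le C\,I(X;W)$, and we sum over the classes.

\emph{Step 3: the lower bound in (b).} Let $m=\sum_{k=1}^Kw_kq_k$ satisfy $\TV(p,m)\le\varepsilon$. By \eqref{eq:union} and \eqref{eq:affinity},
\begin{equation}
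\|b\|_2^2\le C(\log K+a).
\label{eq:l2}
\end{equation}
Let $P$ be the joint distribution of $(X,Z)$ under $p$. Let $Q$ be the joint distribution of the component label, $X$ and $Z$ under $m$. Define
\[
\nu(k,x,z)=Q(k,x,z)\min\{1,p(x)/m(x)\}.
\]
Then $\nu\le Q$, $\sum_k\nu(k,x,z)\le P(x,z)$, and $\nu$ has total mass at least $1-\varepsilon=6e^{-a}$.

Fix $\sigma\in[0,1]^n$ and $0<\lambda\le1/14$. Put $\gamma=14\lambda/(1+14\lambda)$ and
\[
T=\sum_{i\in J}\sigma_i\operatorname{sign}(b_i)x^{B_i},\qquad\ell=\log\{8^{|J|}q_k(x\mid z)\}.
\]
Each of the following inequalities fails on a set of $\nu$-measure at most $e^{-a}$:
\begin{align}
q_k(x)&\le Ke^ap(x),\label{eq:e1}\\
p(z)&\le e^aq_k(z),\label{eq:e2}\\
8^{|J|}p(x\mid z)&\le\exp(a+\|b\|_2^2),\label{eq:e3}\\
\lambda T-\gamma\ell&\le49\lambda^2\|\sigma\|_2^2+a,\label{eq:e4}\\
\lambda T&\ge\kappa\lambda\textstyle\sum_i\sigma_i|b_i|-\lambda^2\|\sigma\|_2^2/2-a.\label{eq:e5}
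\end{align}
All five bounds are instances of Markov's inequality. For \eqref{eq:e1}, use $E_p(q_k/p)=1$ and sum over $k$. For \eqref{eq:e2}, use $E_Q\{p(Z)/q_k(Z)\}\le1$. For \eqref{eq:e3}, use $E_P\{8^{|J|}p(X\mid Z)\}=E_P\prod_{i\in J}(1+b_i^2)$. For \eqref{eq:e4}, apply \eqref{eq:hyper} to $q_k(\cdot\mid z)$ with $\rho=14\lambda$, which gives
\[
E_Qe^{\lambda T-\gamma\ell}\le\exp(49\lambda^2\|\sigma\|_2^2).
\]
For \eqref{eq:e5}, Hoeffding's lemma given $Z$, followed by Lemma~\ref{lem:reduce}(iii), gives
\[
E_Pe^{-\lambda T}\le\exp\Big(\lambda^2\|\sigma\|_2^2/2-\kappa\lambda\sum_i\sigma_i|b_i|\Big).
\]

It follows that all five inequalities hold at some point in the support of $\nu$. At this point, Bayes' formula and \eqref{eq:e1}--\eqref{eq:e3} give
\[
\ell=\log\frac{q_k(x)}{p(x)}+\log\frac{p(z)}{q_k(z)}+\log\{8^{|J|}p(x\mid z)\}\le\log K+3a+\|b\|_2^2 .
\]
Combining this with \eqref{eq:e4} and \eqref{eq:e5}, we find
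\[
\kappa\sum_i\sigma_i|b_i|\le14(\log K+3a+\|b\|_2^2)+50\lambda\|\sigma\|_2^2+2a/\lambda .
\]
Take $\lambda=\min(1/14,\sqrt a/\|\sigma\|_2)$, use \eqref{eq:l2}, and sum over the classes. For all weights $\sigma_U\in[0,1]$ on the higher-order terms, this yields
\[
\sum_{|U|\ge3}\sigma_U|\theta_U|-C\sqrt a\,\|\sigma\|_2\le C(\log K+a).
\]
By the minimax theorem, $\|\vartheta\|_{1,t}=\max_{\|\sigma\|_\infty\le1}\{\langle\sigma,\vartheta\rangle-t\|\sigma\|_2\}$. Thus $\|\vartheta\|_{1,C\sqrt a}\le C(\log K+a)$, as required.

\emph{Step 4: the upper bounds in (a) and (b).} Given $X\sim p$, generate independent variables $W_U$ for the nonzero higher-order terms. Set $W_U=*$ with probability $\exp(-\theta_UX^U-|\theta_U|)$, and set $W_U=X_U$ otherwise. Given $W$, each higher-order term is either cancelled or constant. Hence $p(\cdot\mid W)$ is an Ising model with some variables held fixed. With $\Lambda=2^{\Delta+2}\|\vartheta\|_1$,
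\[
E\frac{P(W\mid X)}{P(W)}=\sum_{w,x}p(x\mid w)P(w\mid x)\le\sum_w\max_xP(w\mid x)\le\prod_{|U|\ge3}(1+2^{|U|+1}|\theta_U|)\le e^\Lambda .
\]
Jensen's inequality gives $I(X;W)\le\Lambda$.

Following the random selection argument of \citet{wyner1975}, draw independent copies $W_1,\ldots,W_K$ of $W$ and put $m=K^{-1}\sum_kp(\cdot\mid W_k)$. Then
\[
4E\,\TV(p,m)^2\le E\sum_x\frac{\{m(x)-p(x)\}^2}{p(x)}=\frac1K\Big\{E\frac{P(W\mid X)}{P(W)}-1\Big\}\le\frac{e^\Lambda-1}K .
\]
Therefore $K_\varepsilon(p)\le1+(e^\Lambda-1)/(4\varepsilon^2)\le e^\Lambda/\varepsilon^2$.

\emph{Step 5: part (c).} Choose $\eta$ attaining $\|\vartheta\|_{1,t}$, with each $\eta_U$ between $0$ and $\theta_U$. Put $g(x)=\sum_U\eta_Ux^U$ and $p_h\propto pe^{-hg}$ for $0\le h\le1$. Under $p_h$, changing $x_w$ changes the conditional distribution of $X_v$ by at most $\sum_{U\ni v,w}|\theta_U|$ in total variation. These bounds sum over $w\ne v$ to at most $1/2$. Under this condition, the Poincar\'e inequality of \citet{wu2006} states that $\Var(g)\le2\sum_vE\,\Var(g\mid X_{[d]\setminus\{v\}})$. Hence
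\[
\Var_{p_h}(g)\le2\sum_v\Big(\sum_{U\ni v}|\eta_U|\Big)^2\le Ct^2 .
\]
Differentiating in $h$ gives $\TV(p_0,p_1)\le\frac12\max_h\Var_{p_h}(g)^{1/2}$, which is at most $\varepsilon/2$ for $t=c\varepsilon$. Now apply Step 4 to $p_1$ with error $\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:dense}]
Write $p=e^H/\Xi$ with $H(x)=\sum_{|U|=3}\theta_Ux^U$. Let $V=\beta^2\binom d3/d^2$, and let $V_j(S)$ be $\beta^2/d^2$ times the number of triples with $|U\cap S|=j$. The entries of $\Xi A_S$ are $e^{H_S(x)}$, where $H_S$ contains the terms with $|U\cap S|$ even. Bounding the operator norm by the Schatten $4$-norm gives $\Xi^2\|A_S\|_{\op}^2\le Y_S^{1/2}$, where
\[
Y_S=\sum_{x,y}\exp\{H_S(x)+H_S(y)+H_S(x_S,y_{S^c})+H_S(y_S,x_{S^c})\}.
\]
Put $\omega_v=x_vy_v$. The squared coefficient of $\theta_U$ in the exponent is $8(1+\omega^U)$ if $|U\cap S|=0$, and $4(1+\omega^{U\cap S})(1+\omega^{U\setminus S})$ if $|U\cap S|=2$. Thus
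\[
EY_S=4^d\exp\{4V_0(S)+2V_2(S)\}\,E_ue^{g(\omega)},
\]
where $g$ has mean zero and changes by at most $C\beta^2$ when one coordinate changes. The bounded differences inequality gives $E_ue^g\le\exp(C\beta^4d)$. For uniform $S$, the quantity $2V_0(S)+V_2(S)$ has mean $5V/8$ and the same bounded differences property. Consequently
\[
E\{\Xi^2R(p)\}\le\sum_S(EY_S)^{1/2}\le4^d\exp(5V/8+C\beta^4d).
\]

Similarly, $E\Xi=2^de^{V/2}$ and $E\Xi^2\le(E\Xi)^2\exp(C\beta^4d)$. The Paley--Zygmund inequality gives $P(\Xi\ge E\Xi/2)\ge\frac14\exp(-C\beta^4d)$. Moreover, $\log\Xi$ is a $\sqrt V$-Lipschitz function of standard normal variables. Gaussian concentration then shows that $\log\Xi\ge d\log2+V/2-C\beta^3d$ with probability tending to one. With Markov's inequality, we obtain $R(p)\le\exp(-3V/8+C\beta^3d)$ with probability tending to one. Since $3V/8\sim\beta^2d/16$, the claim follows.
\end{proof}

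\begin{proof}[Proof of Theorem~\ref{thm:orders}]
Put $\Sigma=\sum_{|U|=r}\theta_U^2$. By \eqref{eq:union} and continuity, it suffices to show that $\BC(p,q)\le e^{-c\Sigma}$ for positive $q\in\cE_{r-1}$. Let $D=\log(q/p)$ and $\Phi(\zeta)=E_pe^{\zeta D}$. Then $\Phi(1/2)=\BC(p,q)$, and $|\Phi|\le1$ on the strip $0\le\operatorname{Re}\zeta\le1$ by H\"older's inequality. The three-lines inequality of \citet{hirschman1953} for bounded analytic functions on this strip states that
\[
\log|\Phi(1/2)|\le\int_{-\infty}^\infty\frac{\log|\Phi(\mathrm iy)|+\log|\Phi(1+\mathrm iy)|}{2\cosh\pi y}\,dy .
\]
It is therefore enough to prove, for some $y_0>0$ depending only on $L$ and $r$, that
\begin{equation}
|E_pe^{\mathrm iyD}|\le\exp(-cy^2\Sigma),\qquad|y|\le y_0 .
\label{eq:char}
\end{equation}

Partition $[d]$ into sets $V_1,\ldots,V_r$, and call $U$ transversal if it has exactly one element in each. By considering a random partition, we may ensure that the transversal terms carry at least the fraction $r!/r^r$ of $\Sigma$. Given $X\sim p$, close each nonconstant term of $\log p$ independently with probability $\exp(-\theta_UX^U-|\theta_U|)$. Let $F$ be the set of variables all of whose terms are closed, and let $Z$ record the states of the terms and $X_{F^c}$. The likelihood of $Z$ cancels every term meeting $F$, so $X_F$ is uniform given $Z$.

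Fix $Z$, and let $\mathcal T_F$ be the collection of transversal subsets of $F$. We apply Cauchy--Schwarz once for each of the $r$ groups of variables $V_j\cap F$, as in \citet{babai1992}; see also \citet{viola2008}. This replaces $D$ by its $r$-fold difference over the groups, which removes every monomial that misses a group. In particular, it removes all of $\log q$. We obtain
\begin{equation}
|E(e^{\mathrm iyD}\mid Z)|^{2^r}\le E\exp\Big(-\mathrm iy\sum_{U\in\mathcal T_F}\theta_U\xi^U\Big),
\label{eq:box}
\end{equation}
where the $\xi_v$ are independent and each is the difference of two independent uniform signs.

For $1\le j\le r$, with each $v_l$ ranging over $V_l\cap F$, put
\[
G_j=\sum_{v_1,\ldots,v_j}\Big(\sum_{v_{j+1},\ldots,v_r}\theta_{\{v_1,\ldots,v_r\}}\xi_{v_{j+1}}\cdots\xi_{v_r}\Big)^2 .
\]
In the sum in \eqref{eq:box}, the coefficient of each $\xi_{v_1}$ is at most $2^rL$ in modulus. Also $Ee^{\mathrm it\xi_v}=\cos^2t\le e^{-t^2}$ for $|t|\le\pi/2$. Integrating over the first group thus bounds the right side of \eqref{eq:box} by $Ee^{-y^2G_1}$ when $y_0$ is small.

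Now let $1\le j<r$, and fix the variables in groups $j+2,\ldots,r$. Then $G_j=\|M\xi\|_2^2$, where $\xi$ consists of the variables in group $j+1$ and $\|M\|_F^2=G_{j+1}$. The absolute row and column sums of $M$ are at most $2^rL$, so $\|M\|_{\op}\le2^rL$. The Hanson--Wright inequality \citep{rudelson2013}, in its moment generating function form, states that
\[
E\exp\{\lambda(\xi^TA\xi-E\xi^TA\xi)\}\le\exp(C\lambda^2\|A\|_F^2),\qquad|\lambda|\le c/\|A\|_{\op}.
\]
Take $A=M^TM$ and $\lambda=-y^2$. For small $y_0$, the expectation over group $j+1$ satisfies
\[
Ee^{-y^2G_j}\le\exp\big(-2y^2G_{j+1}+Cy^4\|M\|_{\op}^2G_{j+1}\big)\le e^{-y^2G_{j+1}} .
\]
Iterating up to $G_r=\sum_{U\in\mathcal T_F}\theta_U^2$ and averaging over $Z$ gives
\[
|E_pe^{\mathrm iyD}|\le E\exp\Big(-2^{-r}y^2\sum_{U\in\mathcal T_F}\theta_U^2\Big).
\]

The integrand decreases as $F$ grows. By Lemma~\ref{lem:free}, applied given $X$ with $\beta=2L$, we may replace $F$ by a set with independent indicators $Y_v$ of mean $\kappa=\kappa(L,r)>0$. The exponent is linear in the indicators of each group, with coefficients of modulus at most $y_0^2L^2\le1$. For $0\le h\le1$ we have $Ee^{-hY_v}\le e^{-\kappa h/2}$. Integrating over the $r$ groups in turn gives \eqref{eq:char} with $c=(\kappa/4)^rr!/r^r$.
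\end{proof}

\end{document}
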